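# Necessary and sufficient conditions for the identifiability of almost all sparse networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the excitation and measurement patterns (EMPs) that make a linear dynamical network generically identifiable, for almost all graphs of bounded average degree. All transfer functions are unknown and their orders are not restricted. The test consists of merging nodes that are connected in series and looking for parallel edges or self-loops in the result. Its conditions are necessary for every network. They are also sufficient when the short cycles of the merged graph are far apart, compared with the distance from a node to the excitations and measurements. In a sparse random graph, with probability tending to one, the test is exact for all EMPs simultaneously. We also show that every network whose undirected girth exceeds an absolute constant can be identified with no node both excited and measured.

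## I. Introduction

In the network model of [1], signals sit on the nodes of a known directed graph, and each edge carries an unknown transfer function, called a module. The experimenter chooses which nodes to excite and which to measure. This choice is the Excitation and Measurement Pattern (EMP), and it is *valid* if it makes all modules generically identifiable. Two basic questions are which EMPs are valid, and how small a valid EMP can be.

When all nodes are excited, or all are measured, validity is decided by vertex-disjoint paths [2], [3]. The study of partial excitation together with partial measurement began in [4]. That paper showed that each node must be excited or measured, and it settled the case of trees. A single loop was settled by Mapurunga, Gevers and Bazanella [5], and by Cheng, Shi, Lestas and Van den Hof [6]. As formulated in [5], the only further obstruction on a loop arises when no node is both excited and measured and the excited nodes are consecutive.

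For richer topologies, there are necessary conditions [6], [7], sufficient conditions for a single module [8], and conditions and design procedures for acyclic graphs [9], [10]. Local identifiability has an exact rank test [11]. There is also an exact condition in terms of signed collections of paths for separable networks, whose unknown modules all lead from one known subnetwork to another [12]. The rank test does not decide validity, since a locally identifiable network need not be globally identifiable [13]. To our knowledge, no exact graph condition for general EMPs has been given for a typical large network, which has many interconnected loops and parallel paths.

The contribution of this paper is such a condition. An unmeasured node with one outgoing edge can be merged into its successor, and an unexcited node with one incoming edge into its predecessor. On a loop, the obstruction of [5] occurs precisely when these merges produce two parallel self-loops. We prove that, for almost all sparse networks, the merges reveal every obstruction beyond the elementary requirements of coverage and reachability.

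- Theorem III.1 is deterministic. If every node of the merged network is within $h$ directed steps of an excitation and of a measurement, and every ball of radius $8h+10$ contains at most one undirected cycle, then the test is exact. No bound on the degrees is needed. The theorems for a tree and for a single loop are special cases.
- Theorem III.2 shows that, in a random graph with independent edges of probability $O(1/n)$, the test is exact for **all** EMPs with probability $1-n^{-1+o(1)}$.
- Corollary III.1 constructs a minimal EMP for every network with no undirected cycle of length at most 265. On the random graphs above, the same construction is valid with high probability, and its cardinality exceeds the minimum by a quantity with bounded expectation.

Several tools have antecedents. The Jacobian is that of [11]. The merges resemble Postnikov's moves on planar networks [14], and coverings by trees are used for full measurement in [3]. The passage from local to global uniqueness through a common tangent space follows an idea from rigidity theory [15]. The condition on cycles is known in random graph theory as being tangle-free [16].

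Section II states the problem and establishes the properties of merged networks. Section III gives the main results and applies them to the design of EMPs. Section IV concludes.

## II. Identification of networks with isolated cycles

### A. The identification problem

The network model is
$$w(t)=G(z)w(t)+Br(t),\qquad y(t)=Cw(t).$$
The selection matrices $B$ and $C$ specify the sets $\mathcal B$ and $\mathcal C$ of excited and measured nodes within the node set $\mathcal W$. The module $G_{ij}$ belongs to the edge $j\to i$. The given graph has no self-loops or parallel edges, and nodes incident with no edge are discarded. The data determine
$$M=CTB,\qquad T=A^{-1},\qquad A=I-G .$$

The modules are proper rational functions. They are parametrized independently, each with a free gain. An EMP is **valid** if, for almost all parameters, no other proper rational network matrix with the same graph gives the same $M$. No bound is placed on the orders of this other matrix. The cardinality of an EMP is $|\mathcal B|+|\mathcal C|$, and a valid EMP of least cardinality is **minimal**.

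An EMP is **admissible** if $\mathcal B\cup\mathcal C=\mathcal W$ and every node has a directed path from $\mathcal B$ and a directed path to $\mathcal C$. Paths of length zero are allowed.

**Proposition II.1.** *Every valid EMP is admissible.*

The first requirement is proved in [4]. If a node cannot reach $\mathcal C$, then some edge has a head that cannot reach $\mathcal C$, and its module does not affect $M$. The argument for $\mathcal B$ is dual.

We shall treat the modules as independent indeterminates. Let $\mathbb F=\mathbb Q(G)$ be the field they generate, and let $\mathbb K=\mathbb Q(M)$ be the subfield generated by the entries of $M$.

If $\mathbb K=\mathbb F$, then the EMP is valid. Indeed, there are then polynomials with $q(M)G_{ij}=p_{ij}(M)$ and $q(M)\ne0$ in $\mathbb F$. These identities hold for every network matrix with this graph and with $I-G$ invertible. Since the gains are free, $q(M(z))\not\equiv0$ for almost all parameters.

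### B. Reduced networks

In this subsection parallel edges and self-loops are allowed. Each has its own module, and the modules of parallel edges add up in $G$. For an admissible EMP we define two operations.

- **Forward merge.** Let $e$ be unmeasured, with exactly one outgoing edge $e\to k$. Delete $e$ and this edge, and redirect the edges that entered $e$ to $k$. If $k$ was not excited, make it excited and add a self-loop at $k$.
- **Backward merge.** Let $m$ be unexcited, with exactly one incoming edge $k\to m$. Delete $m$ and this edge, and let the edges that left $m$ start from $k$. If $k$ was not measured, make it measured and add a self-loop at $k$.

Merges preserve admissibility and do not increase directed distances from $\mathcal B$ or to $\mathcal C$. Performing them until none applies gives a **reduced network**. All statements below hold for any order of the merges.

The reduced network is **simple** if

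1. no two of its edges, self-loops included, have the same tail and the same head, and
2. every self-loop is at a node that is both excited and measured.

**Lemma II.1.** *There is a birational change of variables $G\leftrightarrow(\hat G,\gamma)$, where $\hat G$ lists the modules of the reduced network and $\gamma$ is a list of further indeterminates, with the following property. If $\hat M$ is the input-output matrix of the reduced network, then $M$ is a polynomial function of $(\hat M,\gamma)$, and $\mathbb Q(M)=\mathbb Q(\hat M,\gamma)$.*

*Proof.* By induction and transposition it suffices to treat one forward merge. Let $g$ be the module of $e\to k$. Write $w_e=a+r_e$, and let $b$ be the contribution to $w_k$ of the other edges entering $k$.

If $k$ is excited, then $w_k=ga+b+(gr_e+r_k)$. This is the merged network, with the redirected modules multiplied by $g$. The matrix $M$ consists of $\hat M$ and one more column, equal to $g$ times column $k$. Column $k$ is nonzero because $k$ reaches $\mathcal C$. We take $\gamma=g$.

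If $k$ is not excited, then $w_k=ga+b+gr_e$, or equivalently
$$w_k=(1-1/g)\,w_k+a+b/g+r_e .$$
This is the merged network, with module $1-1/g$ on the new self-loop, and $\hat M=M$. ∎

The **cluster** of a node of the reduced network consists of that node, called the root, and all original nodes merged into it, directly or indirectly.

**Lemma II.2.** *A node deleted by a forward merge is joined to its root by a directed path in its cluster, all of whose nodes before the root are unmeasured and have out-degree one in the original network. The dual statement holds for backward merges. The cluster of an unmeasured node of the reduced network is formed by forward merges only, and its root keeps its original out-degree.*

*Proof.* As long as a node is unmeasured, it has absorbed nothing by a backward merge and has received no added self-loop. Its outgoing edges are therefore its original ones, possibly redirected. Thus a forward merge deletes a node of original out-degree one, together with its outgoing edge, and dually.

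The original head of that edge cannot be deleted by a backward merge, since the same edge would then be deleted twice. Following the deleted edges therefore leads to the root through nodes deleted by forward merges. Finally, a backward merge makes the absorbing node measured, and a measured node can only be absorbed by another backward merge. ∎

### C. Isolated cycles and their properties

A **cycle** is a cycle of the underlying undirected multigraph, with self-loops ignored. In particular, two opposite edges form a cycle. The ball $N(x,\rho)$ is the subgraph induced by the nodes at undirected distance at most $\rho$ from $x$. The cycles are **$\rho$-isolated** if every ball of radius $\rho$ contains at most one cycle.

The **depth** of a reduced network is the least $h\ge1$ such that every node has directed paths of length at most $h$ from $\mathcal B$ and to $\mathcal C$.

Throughout this subsection the network is reduced and simple, its depth is $h$, and its cycles are $R$-isolated, where
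$$R=8h+10 .$$
A node $k$ is **clear** if $N(k,8h+6)$ has no cycle. Linear algebra is over an algebraic closure $\Omega$ of $\mathbb F$.

Let $\Gamma$ be the bipartite graph of $A$. It has a *row* and a *column* for each node, and row $i$ is adjacent to column $j$ if $A_{ij}\neq0$. Contracting the diagonal edges of $\Gamma$ gives back the network without its self-loops. Hence a ball and the part of $\Gamma$ over it have the same number of independent cycles.

The rows of excited nodes and the columns of measured nodes are **ports**. All other vertices of $\Gamma$ are **internal**. Every internal vertex is joined to a port by its diagonal edge. Because the network is reduced and simple, *every internal vertex has degree at least three*.

Multiplying the rows of $A$ by new indeterminates makes all its nonzero entries algebraically independent. Ranks that are invariant under row scaling may therefore be computed for a generic matrix supported on $\Gamma$.

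Let $u_i$ be column $i$ of $CT$, and let $v_j$ be row $j$ of $TB$. These vectors are nonzero by admissibility, and
$$\partial M/\partial G_{ij}=u_iv_j. \tag{1}$$
Since $CTA=C$, the linear relations among the $u_i$ are spanned by the internal columns of $A$. Since $ATB=B$, the relations among the $v_j$ are spanned by the internal rows.

The **star** of an internal vertex is the matrix that agrees with $A$ on that row or column and is zero elsewhere. Each star $\Delta$ satisfies $\sum\Delta_{ij}u_iv_j=0$. The next lemma says that there are no other such relations, even modulo a suitable $u_k$.

**Lemma II.3.**

*(a) If $\Delta$ is supported on $\Gamma$ and $\sum\Delta_{ij}u_iv_j=0$, then $\Delta$ is a linear combination of stars.*

*(b) Let $k$ be clear and unmeasured. If $\Delta$ is supported on $\Gamma$ and $\sum\Delta_{ij}u_iv_j=u_k\eta$ for some row vector $\eta$, then $\Delta$ agrees with a linear combination of stars outside row $k$.*

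*Proof.* In case (a) put $\Gamma'=\Gamma$. In case (b) let $\Gamma'$ be $\Gamma$ without row $k$, which is a port, and remove this row from all matrices. In both cases the hypothesis says that $\Delta$ belongs to
$$\mathcal S(A)=\{A_cX+YA_r:\ X,Y\text{ arbitrary}\},$$
where $A_c$ consists of the internal columns and $A_r$ of the internal rows.

Let $\mathcal Z(A)$ be the space of elements of $\mathcal S(A)$ supported on $\Gamma'$. It contains the stars. These are independent: each has a diagonal entry that occurs in no other star, except for the star of column $k$ in case (b), which is nonzero.

On the set of matrices for which $A_c$ has independent columns and $A_r$ has independent rows, $\dim\mathcal S$ is constant, so $\dim\mathcal Z$ is upper semicontinuous. It therefore suffices to find one such matrix $A^0$, supported on $\Gamma'$, for which $\mathcal Z(A^0)$ is spanned by the stars of $A^0$. We first construct a spanning subgraph $H$ of $\Gamma'$ such that:

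- (H1) every internal vertex has degree at least two in $H$;
- (H2) every component of $H$ is an induced tree of $\Gamma'$;
- (H3) for distinct components $P,Q$, at most one edge of $\Gamma'$ joins a row of $P$ to a column of $Q$.

*Step 1: a forest of small trees.* Choose an inclusion-minimal set $F$ of network edges directed from $\mathcal B$ to $\mathcal C$ that covers all nodes at directed distance one to $\mathcal C$ and all nodes at directed distance one from $\mathcal B$. By minimality, each edge of $F$ has an end lying on no other edge of $F$. So the components of $F$ are trees of diameter at most two.

For each node at distance at least two to $\mathcal C$, add the first edge of a shortest path to $\mathcal C$. For each node at distance at least two from $\mathcal B$, add the last edge of a shortest path from $\mathcal B$. This attaches trees of height at most $h-1$ to $F$. We obtain a spanning forest whose components, called *blocks*, have diameter at most $2h$. Its edges, together with all diagonal edges, form a forest $H_0\subset\Gamma$ satisfying (H1).

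*Step 2: local corrections.* Call a cycle of $\Gamma$ *short* if it lies over the union of at most two blocks. A short cycle lies over $N(c,2h+1)$ for some node $c$, which we fix as its centre.

Centres of distinct short cycles are at distance greater than $8h+5$, since otherwise both cycles would lie over a ball of radius $6h+4$. In case (b), every centre is at distance greater than $6h+5$ from $k$, because $k$ is clear.

Declare every second edge of each short cycle *forbidden*. Remove from $H_0$ the forbidden edges and, in case (b), row $k$. By the distance bounds, an internal vertex is incident with at most one edge that is forbidden or leads to the removed row. If its degree has fallen to one, add another edge of $\Gamma'$ at that vertex that is not forbidden. Such an edge exists because its degree in $\Gamma$ is at least three. The resulting graph $H$ satisfies (H1).

The *zone* of a short cycle is the union of the blocks meeting $N(c,2h+2)$, and it lies in $N(c,4h+2)$. In case (b), the zone of $k$ is the union of the blocks meeting $N(k,2)$, and it lies in $N(k,2h+2)$. The zones are pairwise disjoint and nonadjacent, and every correction takes place within one zone. Each component of $H$ therefore lies over a zone or is an unchanged block outside the zones.

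Suppose that (H2) fails for $P$, or that (H3) fails for $P,Q$. In the first case, $P$ spans a cycle $Z$ with at most one edge outside $H$. In the second, $P\cup Q$ spans a cycle $Z$ with exactly two edges outside $H$, both joining a row of $P$ to a column of $Q$.

The components involved cannot all be outside the zones, since $Z$ would then be short and hence in a zone. Thus $Z$ lies over some $N(c,6h+3)$ or, in case (b), over $N(k,4h+3)$. The latter ball has no cycle, so $Z$ is the short cycle with centre $c$.

Half of the edges of $Z$ are forbidden. Hence $Z$ has length four and we are in the second case, with one edge of $Z$ in $P$ and the opposite edge in $Q$. But then only one of the other two edges joins a row of $P$ to a column of $Q$. This contradiction proves (H2) and (H3).

*Step 3: the specialization.* Let $A^0$ equal one on $H$ and zero elsewhere. However a component is rooted, each internal vertex has a child, by (H1). Assigning a child to each internal vertex exhibits triangular submatrices with unit diagonal. Hence $A^0_c$ and $A^0_r$ have the required ranks.

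Call a vector $f$ on the rows *balanced* if $f^{\mathsf T}A^0_c=0$, and a vector $g$ on the columns balanced if $A^0_rg=0$. Every $\Delta\in\mathcal Z(A^0)$ satisfies $f^{\mathsf T}\Delta g=0$ for balanced $f,g$. A value of $f$ can always be extended down a rooted tree: at each internal column, give one child the negative of the parent's value, and set all remaining values to zero. The same holds for $g$.

Let an edge of $\Gamma'$ join row $i$ in $P$ to column $j$ in $Q\ne P$. Take balanced $f,g$ supported in $P,Q$ respectively, with $f_i=g_j=1$. By (H3), $\Delta_{ij}=0$.

Now root a component $P$, and select one child edge at each internal vertex. Subtracting multiples of stars from the leaves upward, we make $\Delta$ vanish on all selected edges. Any other edge $(i,j)$ of $P$ extends, along selected edges, to a path whose two ends are ports.

Let $f$ alternate between $1$ and $-1$ on the rows of this path, and let $g$ alternate likewise on its columns. On each subtree attached to a row of the path, extend $f$ downward and put $g=0$. On each subtree attached to a column of the path, extend $g$ downward and put $f=0$. Set both to zero outside $P$.

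Both vectors are balanced. By (H2), the only edges of $\Gamma'$ joining their supports are those of the path. Therefore $0=f^{\mathsf T}\Delta g=\pm\Delta_{ij}$. Thus the stars span $\mathcal Z(A^0)$. ∎

Let $\Gamma_j$ be the part of $\Gamma$ over $N(j,R)$. A **branch** at $j$ is a component of the graph obtained from $\Gamma_j$ by deleting column $j$. For a branch $\beta$, let $V_\beta$ be the span of $v_j$ and of the vectors $v_x$ for the columns $x$ in $\beta$ with $x\in N(j,4)$.

**Lemma II.4.** *Distinct branches $\beta,\beta'$ at $j$ satisfy $V_\beta\cap V_{\beta'}=\Omega v_j$.*

*Proof.* Consider a relation $\sum\xi_xv_x=0$ supported on $N(j,4)$. Write $\xi=\mu A$, with $\mu$ supported on the internal rows. We first show that $\mu$ is supported on $N(j,h+5)$.

The balls around $j$ of radii $4$, $h+5$ and $2h+6$ each contain at most one cycle. So, for some $\rho\in\{4,h+5\}$, the balls $X=N(j,\rho)$ and $N(j,\rho+h+1)$ contain equally many cycles. Contracting $X$ turns the larger ball into a tree, which we root at $X$.

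Let $Y$ consist of $X$ and its in-neighbours. Each $m\in Y\setminus X$ is a child of the root, and its parent edge is directed out of $m$. For each unexcited such $m$, take a shortest directed path from $\mathcal B$ to $m$. It has length at most $h$ and does not enter $m$ by the parent edge, so it lies in the subtree of $m$. These paths are therefore disjoint, and they meet $Y$ only at their final nodes.

Match every unexcited node on these paths with its predecessor. Match every other unexcited node outside $X$ with itself. This matches the internal rows outside $X$ with distinct adjacent columns outside $Y$. The submatrix of $A$ formed by these rows and the columns outside $Y$ consequently has independent rows. Both $\xi$ and the rows of $A$ in $X$ vanish outside $Y$. Hence $\mu$ vanishes outside $X$.

Now express a vector of $V_\beta\cap V_{\beta'}$ in the two spanning sets, with coefficient vectors $\zeta$ and $\zeta'$. Then $\zeta-\zeta'=\mu A$ as above, so every row in the support of $\mu$ has all its neighbours in $\Gamma_j$. Let $\mu_\beta$ be the part of $\mu$ on the rows of $\beta$. The vector $\mu_\beta A$ is supported on $\beta\cup\{j\}$ and agrees with $\zeta$ on $\beta$. Thus $\zeta-\mu_\beta A$ is supported on $\{j\}$, and it represents the same vector as $\zeta$. ∎

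## III. Necessary and sufficient conditions for identification

### A. Networks with isolated cycles

**Theorem III.1.** *In every network, a valid EMP is admissible and has a simple reduced network. Conversely, consider an admissible EMP whose reduced network has depth $h$ and $(8h+10)$-isolated cycles. If the reduced network is simple, then the EMP is valid, and every module is a rational function of the entries of $M$.*

*Proof of sufficiency.* By Lemma II.1 it is enough to prove $\mathbb K=\mathbb F$ for the reduced network, so we are in the setting of Section II-C.

Let $\sigma$ be an automorphism of $\Omega$ that fixes $\mathbb K$ pointwise, and denote images under $\sigma$ by a tilde. We shall show that $\tilde G=G$. This suffices because $\Omega$ is algebraically closed of characteristic zero, so the elements fixed by all such automorphisms are exactly those of $\mathbb K$.

Let $L$ be the span of the matrices (1) over all edges. In characteristic zero, $L$ is the tangent space, at the generic point $M$, of the Zariski closure of the image of $G\mapsto M$. This variety is defined over $\mathbb Q$. So $L$ is defined by linear equations over $\mathbb K$, and $\sigma(L)=L$.

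Call column $j$ of $\Gamma$ **fixed** if $\tilde v_j\in\Omega v_j$. Call it **held** if, for some adjacent row $p$,
$$\tilde v_j\in\operatorname{span}\{v_x:\ \text{column }x\text{ is adjacent to row }p\}.$$
Fixed columns are held. We establish three facts.

*(F1) Measured columns are fixed, and columns of clear nodes are held.*

If $j$ is measured, then $v_j$ is a row of $M$, so $\tilde v_j=v_j$. Now let $k$ be clear and unmeasured. Then $u_k=\sum_iG_{ik}u_i$, so $u_kv_k\in L$. Since $k$ is excited, $u_k$ is a column of $M$, and applying $\sigma$ gives $u_k\tilde v_k\in L$.

Write $u_k\tilde v_k=\sum\Delta_{ij}u_iv_j$ with $\Delta$ supported on $\Gamma$. By Lemma II.3(b), we may subtract stars so that $\Delta$ is supported on row $k$. Then $\tilde v_k=\sum_j\Delta_{kj}v_j$, as required.

*(F2) If column $j$ is adjacent to a row all of whose other columns are fixed, then $j$ is held.*

For every row $i$, the identity $ATB=B$ and its image under $\sigma$ give
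$$\sum_x\tilde A_{ix}\tilde v_x=\sum_xA_{ix}v_x. \tag{2}$$
If row $i$ is adjacent to column $j$, then $\tilde A_{ij}\neq0$, so (2) can be solved for $\tilde v_j$. This proves (F2).

*(F3) Suppose that column $j$ is adjacent to two rows in different branches at $j$, and that all other columns adjacent to these rows are held. Then $j$ is fixed.*

Let $i$ be one of the two rows, and let $\beta$ be its branch. By (2), $\tilde v_j$ is a combination of vectors $v_y$, where $y$ is adjacent to $i$ or to a row holding a column $x\neq j$ adjacent to $i$. Every such $y$ lies in $N(j,4)$, and its column either is $j$ or belongs to $\beta$. So $\tilde v_j\in V_\beta$. The same holds for the other branch, and Lemma II.4 gives (F3).

We next show that every column is held. If a node $j$ is not clear, the part of $\Gamma$ over $N(j,8h+6)$ is connected and has exactly one cycle. Let $\delta(j)$ be the length of the unique path in that graph from column $j$ to the cycle.

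Suppose that some column is not held. By (F1), every such column is internal and its node is not clear. Choose one, $j$, with $\delta(j)$ as large as possible. Let $Z$ be the only cycle of $\Gamma_j$. Regard $\Gamma_j$ as $Z$ with trees attached, and call a neighbour farther from $Z$ a child.

Every column $x$ that is two or four generations below $j$ is held. If $x$ is clear, this follows from (F1). Otherwise the inclusion $N(x,8h+6)\subset N(j,R)$ shows that $\delta(x)$ is the distance from $x$ to $Z$ in $\Gamma_j$, which exceeds $\delta(j)$.

Column $j$ has degree at least three, so it has a child row $i$. Let $x$ be any child of $i$. If $x$ is measured, it is fixed. Otherwise $x$ has at least two child rows. They lie in different branches at $x$, since the only cycle of $\Gamma_x$ is $Z$ and $x\notin Z$. Their children are held, so $x$ is fixed by (F3). Now (F2), applied to row $i$, shows that $j$ is held. This is a contradiction.

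Thus all columns are held. The rows adjacent to an internal column $j$ cannot all lie in one branch: there are at least three of them, and $\Gamma_j$ has at most one cycle. By (F1) and (F3), all columns are fixed.

It follows that $\tilde TB=DTB$ for an invertible diagonal matrix $D$. Hence
$$0=M-\tilde M=CT(\tilde A-A)\tilde TB=CT\,\Delta\,TB,\qquad \Delta=(\tilde A-A)D .$$
By Lemma II.3(a), $\Delta$ is a combination of stars. At a node $x\notin\mathcal B\cap\mathcal C$ there is no self-loop, so $A_{xx}=\tilde A_{xx}=1$ and $\Delta_{xx}=0$. But $\Delta_{xx}$ is the coefficient of the star of the internal vertex of $x$. All coefficients therefore vanish, and $\tilde G=G$.

*Proof of necessity.* Admissibility is Proposition II.1. Suppose that the reduced network is not simple. We construct a nonconstant family $\hat G(\tau)$ with $\hat G(0)=\hat G$ and constant $\hat M$.

If two edges are parallel, add $\tau$ to one module and subtract it from the other. Otherwise there is a self-loop, with module $s$, at a node that is unmeasured or unexcited. Multiply $1-s$ by $1+\tau$. Multiply the other outgoing modules of that node by $1+\tau$ in the first case, and its other incoming modules in the second. This rescales an unmeasured column or an unexcited row of $I-\hat G$, so it leaves $\hat M$ unchanged.

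Keep $\gamma$ fixed. For almost all parameters, Lemma II.1 gives a nonconstant family $G(\tau)$, rational over $\mathbb R(z)$ and regular at $\tau=0$, with $G(0)=G$ and constant $M$. For large $N$, the substitution $\tau=z^{-N}$ gives a proper network matrix with the same graph that differs from $G$. ∎

A tree or a single loop satisfies the hypothesis on cycles for every $h$. For a tree, the reduced network is always simple, which gives the theorem of [4].

For a loop, each run of unmeasured nodes merges forward and each run of unexcited nodes merges backward. The result is simple unless the whole loop collapses to one node that has received an added self-loop. This happens exactly when $\mathcal B\cap\mathcal C=\emptyset$ and the excited nodes are consecutive, which gives the theorem of [5], [6].

**Remark.** The hypothesis on cycles cannot be relaxed in either of two natural ways.

First, two independent cycles cannot be allowed. Take $\mathcal B=\{1,2\}$ and $\mathcal C=\{3,4\}$, with all four edges from $\mathcal B$ to $\mathcal C$ and the edge $3\to1$. This network is reduced and simple, but it has five modules and $M$ has four entries.

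Second, the radius must grow linearly with $h$. Consider the Cayley digraphs of $\mathrm{SL}_2(\mathbb Z/p\mathbb Z)$, for large primes $p$, with generators $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$. The underlying graphs have girth at least $c\log p$ [17] and are expanders [18]. Since equally many edges enter and leave every node set, the directed diameter is $O(\log p)$. Measure all nodes and excite one. The network is reduced and simple, with $h=O(\log p)$, but it has twice as many modules as $M$ has entries.

### B. Almost all sparse networks

The hypothesis of Theorem III.1 depends on the EMP. We now show that in a sparse random graph it holds simultaneously for all the EMPs for which it is needed.

**Theorem III.2.** *Let $d=d(n)\ge2$ satisfy $d\log d=o(\log n)$. On $n$ nodes, include each edge $j\to i$, $j\ne i$, independently with probability $p_{ij}\le d/n$. With probability at least $1-n^{-1+o(1)}$, the following holds for every EMP: it is valid if and only if it is admissible and its reduced network is simple.*

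*Proof.* Put
$$t=\lceil2e^{2d}\ln n\rceil,\qquad h_0=\lceil\log_2t\rceil,\qquad R_0=8h_0+10,\qquad \ell=4R_0+2 .$$
Then $\ell\log d=o(\log n)$. We define two events that depend on the graph alone. On the first, every reduced network has $R_0$-isolated cycles. On both together, every simple reduced network has depth at most $h_0$. Theorem III.1 then gives the result.

*Isolation of cycles.* A *chain* is a directed path whose interior nodes all have out-degree one, or all have in-degree one, in the random graph. A *tangle of order $s$* is a connected subgraph consisting of $s$ marked nodes and $s+1$ chains between them, which share no edges and whose interiors are disjoint and unmarked.

Suppose that a ball of radius $R_0$ in some reduced network contains two cycles. Take a breadth-first tree of this ball and two edges outside the tree, and join their ends to the centre along the tree. This gives a connected subgraph with at most $\ell$ edges and with one more edge than nodes.

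In the original graph, join each end of these edges to the root of its cluster by the path of Lemma II.2. Mark the ends, the roots, and the nodes where these paths join. The result is a tangle of order at most $5\ell$. The first event is that no such tangle exists.

To bound the expected number of tangles, let $\lambda_x=\sum_yp_{yx}$. Requiring an interior node to have out-degree one, or in-degree one, requires certain edges to be absent. Each absence is required at most twice, once by the tail and once by the head. We therefore obtain an upper bound on the probability by charging each interior node the square root of the probability of its own required absences.

For a node $x$ of out-degree one, this charge is at most $e^{-(\lambda_x-d/n)/2}$. Summing over the successor of $x$ gives a factor of at most
$$\lambda_xe^{-(\lambda_x-d/n)/2}\le(2/e)\,e^{d/(2n)}\le3/4$$
for large $n$. Nodes of in-degree one are treated symmetrically.

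Fix the two ends and the type of a chain. Bound the sum over its first edge by $d$, and the probability of its last edge by $d/n$. The total weight of the chain, summed over its number $q$ of interior nodes, is at most
$$\frac dn+\sum_{q\ge1}d\,(3/4)^{q-1}\frac dn\le\frac{5d^2}{n}.$$

The shape of a tangle is specified by a tree on $s$ nodes, two further links, and a direction and a type for each link. There are at most $16^{s+1}s^4$ shapes and at most $n^s$ placements of the marked nodes. So the first event fails with probability at most
$$\sum_{s\le5\ell}16^{s+1}s^4\,n^s\,(5d^2/n)^{s+1}=d^{O(\ell)}/n=n^{-1+o(1)} .$$

*Depth.* Give an edge length one if its tail has out-degree at least two, and length zero otherwise. From a node $x$, explore the graph in order of increasing distance for these lengths, revealing the outgoing edges of one node at a time.

Conditionally on the past, each newly explored node has no outgoing edge with probability at least $(1-d/n)^n\ge e^{-2d}$. The probability that $t$ nodes are explored without finding a sink is therefore at most $(1-e^{-2d})^t\le n^{-2}$. The second event is that this happens for no $x$, either in the graph or in its reverse. It fails with probability at most $2/n$.

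Assume both events. Suppose that, in some simple reduced network, a node $x$ has no measured node within directed distance $h_0$. For $a\le h_0$, let $S_a$ be the set of nodes of that network within directed distance $a$ from $x$.

Each of these nodes is unmeasured, so it has at least two outgoing edges and no self-loop. The set $S_a$ is connected and spans at most one cycle, so it spans at most $|S_a|$ edges. Hence $|S_a|\ge2|S_{a-1}|$, and $|S_{h_0}|\ge t$.

By Lemma II.2, the clusters of these nodes consist of unmeasured nodes. In each cluster the root has out-degree at least two, and the other nodes have out-degree one and lead to the root. Consequently, for the lengths defined above, the original nodes within distance $h_0$ from $x$ include $S_{h_0}$ and all lie in these clusters. There are at least $t$ of them, and none is a sink. This contradicts the second event. Distances from $\mathcal B$ are bounded in the same way, using the reverse graph. ∎

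The probabilities $p_{ij}$ need not be equal, so the theorem covers block models and random acyclic graphs, among others.

It also applies to a uniformly chosen digraph with $n$ nodes and $m=O(n)$ edges. Take $p_{ij}=m/(n(n-1))$ and condition on having exactly $m$ edges, an event of probability at least $c/\sqrt n$. The test is thus exact for all but a fraction $n^{-1/2+o(1)}$ of these graphs.

### C. Minimal EMPs

By Proposition II.1, a valid EMP has cardinality at least $|\mathcal W|$. Loops with at least four nodes attain this bound [5]. To extend this, consider the following construction on an arbitrary network.

1. Choose a maximal set of pairwise node-disjoint edges. Excite their tails and measure their heads.
2. Excite every remaining node that has an outgoing edge, and measure the other remaining nodes.
3. Make every node on a cycle of length at most 10 both excited and measured.

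The resulting EMP has cardinality $|\mathcal W|+\nu$, where $\nu$ is the number of nodes on cycles of length at most 10.

**Corollary III.1.**

*(a) If a network has no cycle of length at most 265, this EMP is valid and minimal, and its cardinality is $|\mathcal W|$.*

*(b) In the model of Theorem III.2 with $d$ fixed, this EMP is valid with probability tending to one, and the expectation of $\nu$ is bounded independently of $n$.*

*Proof.* Every neighbour of a node treated in step 2 was treated in step 1. Hence every node is within directed distance two from $\mathcal B$ and to $\mathcal C$. So the EMP is admissible and $h\le2$. By Lemma II.2, each cluster has diameter at most four.

We claim that the reduced network is always simple. A node receives at most one added self-loop, and it is then both excited and measured. A violation of simplicity therefore comes from an original edge that becomes a self-loop, or from two original edges that become parallel. This gives an original cycle of length at most 5 in one cluster, or of length at most 10 in two clusters.

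By step 3, no node of this cycle is deleted, so its nodes lie in distinct clusters. The first case is then impossible. In the second case the two edges were already parallel, which is excluded. This proves the claim.

For (a), a ball of radius 26 that contains a cycle contains one of length at most 53. In the reduced network, such a cycle would lift to an original cycle of length at most $5\cdot53=265$. So Theorem III.1 applies.

For (b), apply Theorem III.2. The expectation of $\nu$ is at most $\sum_{k=2}^{10}(2d)^k$. ∎

It was observed in [5] that most EMPs covering the nodes of a loop are valid. The next result shows that this persists in highly interconnected networks, even at the smallest possible cardinality.

**Corollary III.2.** *Let a network have $n$ nodes, all of in-degree and out-degree at least two. Suppose that its cycles are $(8\lceil\log_2\log_2n\rceil+18)$-isolated. Among the $2^n$ EMPs in which each node is excited or measured but not both, a fraction at least $1-2/n$ is valid.*

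*Proof.* No merge applies, so for every admissible EMP the network is reduced and simple. Put $h_0=\lceil\log_2\log_2n\rceil+1$. By the doubling argument in the proof of Theorem III.2, every node reaches at least $2^{h_0}\ge2\log_2n$ nodes within $h_0$ steps.

For a uniformly chosen EMP, the probability that none of these nodes is measured is at most $n^{-2}$. The dual bound holds for excitations. With probability at least $1-2/n$, the EMP is therefore admissible and has depth at most $h_0$. Theorem III.1 applies. ∎

## IV. Conclusions

For almost all networks of bounded average degree, the valid EMPs are exactly the admissible ones whose reduced network is simple. The same test is exact whenever the cycles of the reduced network are $(8h+10)$-isolated, where $h$ is its depth. It requires a reachability check and at most $|\mathcal W|$ merges, and it certifies global, rational recovery of all modules.

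The constants have not been optimized, and Theorem III.2 is asymptotic. For networks with many overlapping short cycles, such as grids, the conditions remain necessary, but our results do not establish their sufficiency.

## References

[1] P. M. J. Van den Hof, A. Dankers, P. S. C. Heuberger and X. Bombois, "Identification of dynamic models in complex networks with prediction error methods: Basic methods for consistent module estimates," *Automatica*, vol. 49, 2013.

[2] J. M. Hendrickx, M. Gevers and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," *IEEE Trans. Autom. Control*, vol. 64, pp. 2240–2253, 2019.

[3] X. Cheng, S. Shi and P. M. J. Van den Hof, "Allocation of excitation signals for generic identifiability of linear dynamic networks," *IEEE Trans. Autom. Control*, vol. 67, pp. 692–705, 2022.

[4] A. S. Bazanella, M. Gevers and J. M. Hendrickx, "Network identification with partial excitation and measurement," *Proc. 58th IEEE CDC*, pp. 5500–5506, 2019.

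[5] E. Mapurunga, M. Gevers and A. S. Bazanella, "Necessary and sufficient conditions for the identifiability of isolated loops," *IEEE Control Syst. Lett.*, vol. 6, pp. 2276–2281, 2022.

[6] X. Cheng, S. Shi, I. Lestas and P. M. J. Van den Hof, "A necessary condition for network identifiability with partial excitation and measurement," *IEEE Trans. Autom. Control*, vol. 68, pp. 6820–6827, 2023.

[7] E. Mapurunga, M. Gevers and A. S. Bazanella, "Identifiability of dynamic networks: the essential rôle of dources and dinks," arXiv:2211.10825, 2022.

[8] S. Shi, X. Cheng and P. M. J. Van den Hof, "Single module identifiability in linear dynamic networks with partial excitation and measurement," arXiv:2012.11414, 2020.

[9] E. Mapurunga, M. Gevers and A. S. Bazanella, "Excitation and measurement patterns for the identifiability of directed acyclic graphs," *Proc. 61st IEEE CDC*, pp. 1616–1621, 2022.

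[10] X. Cheng, S. Shi, I. Lestas and P. M. J. Van den Hof, "Identifiability in dynamic acyclic networks with partial excitations and measurements," arXiv:2201.07548, 2022.

[11] A. Legat and J. M. Hendrickx, "Local network identifiability with partial excitation and measurement," *Proc. 59th IEEE CDC*, pp. 4342–4347, 2020.

[12] A. Legat and J. M. Hendrickx, "Combinatorial characterization for global identifiability of separable networks with partial excitation and measurement," *Proc. 62nd IEEE CDC*, pp. 2471–2476, 2023.

[13] A. Hansson, "Generic local identifiability does not imply generic global identifiability in linear dynamic networks," arXiv:2610.18228, 2026.

[14] A. Postnikov, "Total positivity, Grassmannians, and networks," arXiv:math/0609764, 2006.

[15] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[16] C. Bordenave, "A new proof of Friedman's second eigenvalue theorem and its extension to random lifts," *Ann. Sci. Éc. Norm. Supér.*, vol. 53, 2020.

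[17] G. A. Margulis, "Explicit constructions of graphs without short cycles and low density codes," *Combinatorica*, vol. 2, 1982.

[18] J. Bourgain and A. Gamburd, "Uniform expansion bounds for Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$," *Ann. of Math.*, vol. 167, 2008.
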